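\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Laws}{\mathfrak{L}}

\title{Exact Dynamics of Stochastic Gradient Descent\\ for Deep Networks with Proportionally Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limit of one-pass stochastic gradient descent (SGD) on networks of any fixed depth with smooth odd activations, when the input dimension, the widths, the number of outputs and the number of steps all grow proportionally. In this regime training moves the bulk spectra of the weight matrices. We prove that the risk, and all mixed moments of the weights, class covariances and teacher, follow the unique solution of an explicit system of ODEs for as long as the weights stay bounded in operator norm. We prove this boundedness on a dimension-free time interval at every depth. We prove it for all time for one layer, and for two layers with square loss and bounded activation below an explicit learning rate. The equations contain every power of the learning rate, so they are not those of a diffusion. As an application, we find a phase transition in multi-class least squares. On an interval of learning rates starting at the stability threshold, classes of unequal variance produce a weight spectrum with a power-law tail of universal exponent $1/2$.
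\end{abstract}

\section{Introduction}

Exact high-dimensional descriptions of SGD usually require the loss to see each data point through only a few projections. Collins-Woodfin and Seroussi \cite{CS} treat anisotropic Gaussian mixtures in $\R^d$, and let the number of classes and outputs grow like $\log d$. They also simulate least squares with as many outputs as dimensions, which their theorem does not reach.

Multi-label classifiers and autoencoders can have a number of outputs comparable to $d$, and hidden layers that are just as wide. The problem then changes character. One sample changes each weight matrix by a rank-one matrix with operator norm of order one. After order $d$ steps, a positive fraction of the singular values has moved. The Gram matrices that served as summary statistics are now large random matrices. Their entries are fed back through the activations at every step.

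We solve this problem at arbitrary depth. The summary statistic that closes is the joint noncommutative distribution of all the matrices in the model.

\paragraph{Main contributions}
\begin{itemize}
\item We derive closed equations for deep nonlinear networks whose widths, number of outputs and number of SGD steps are all proportional to $d$, and prove convergence of SGD to their unique solution (Theorem \ref{thm:main}). This gives the learning curve and the limiting spectrum of any polynomial in the weights. The class covariances need not commute.
\item We remove the stopping time in that theorem for short times at any depth, and for all times in one- and two-layer models (Theorem \ref{thm:nonexp}).
\item We show that already for two layers the learning curve contains terms that diffusion approximations omit (Section \ref{sec:two}).
\item For multi-class least squares we find the long-time spectrum of the error matrix at every learning rate, including a heavy-tailed phase that is absent for one class (Proposition \ref{prop:ls}).
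\end{itemize}

The main technical problem is to show that the trained weights stay delocalized. An activation acts like a linear map plus noise only if distinct neurons are weakly correlated. This must survive order $d$ updates that depend on the weights and are not small. We prove it by bounding, in every Schatten norm, the derivative of the whole run with respect to its Gaussian inputs.

Our assumptions include a sign symmetry, and the loss is a sum over outputs. Thus ReLU and softmax are not covered, and our theorem does not contain that of \cite{CS}. For three or more layers we do not prove that plain SGD stays bounded for all time.

\subsection*{Related work}

\paragraph{Deterministic dynamics in high dimensions.}
With a fixed number of projections, ODE limits go back to \cite{SS} and are proved in \cite{BGJ,CPPS}. See \cite{GJ} for non-Gaussian data, \cite{FW} for multi-pass SGD, and \cite{TWTE} for scaling laws with many classes. Two recent works on extensive rank are closest to ours. Zhou, Barbier and Goldt \cite{ZBG} study two-layer networks of extensive width, assuming that their order parameters concentrate. Xu, Sagitova, Zdeborov\'a and Krzakala \cite{XSZK} describe SGD for attention-indexed models by moments indexed by words, as we do. Their loss depends on finitely many scalar bilinear forms. Large linear autoencoders are analyzed in \cite{GGY}.

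\paragraph{Wide networks and spectra of weights.}
Tensor programs \cite{YH} give rigorous limits at any depth for a fixed number of steps and outputs, so the updates have bounded rank. Outliers created by training are studied in \cite{LPB}. Invariance of the bulk under small learning rates is proved in \cite{WESDC}, and Dyson Brownian motion is proposed as a model of its motion in \cite{ALP}. We know of no published limit theorem for deep nonlinear networks in which both the rank of the change and the number of steps are extensive. Heavy-tailed weight spectra are observed in \cite{MM}. Heavy tails of SGD iterates in fixed dimension, and of matrix and free Kesten recursions, are studied in \cite{GSZ,GBL,BKS}.

\paragraph{Methods.}
The replacement of an activation by a linear map plus noise is the Gaussian equivalence principle \cite{PW,GMKZ}. The language of programs is from \cite{YH}. Section \ref{sec:one} adapts the diagram method for semi-random matrices \cite{DLS,WZF} and Haar conditioning \cite{RSF}. The use of Schatten norms for random products is in the spirit of \cite{HNTW}. Lemma \ref{lem:barrier} adapts the barrier method of \cite{SV}, and uniqueness uses Ovsyannikov's scale of norms.

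\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\odot$ for the coordinatewise product. An event holds w.h.p.\ if its probability tends to $1$. It holds w.o.p.\ if its probability is $1-O(d^{-q})$ for every $q$. Constants never depend on $d$.

\subsection{Model Set-up}

There are finitely many \emph{layers} $\R^{d_s}$, with $d_s/d\to\alpha_s\in(0,\infty)$. Each is declared a \emph{linear layer} or a \emph{neuron layer}. There are finitely many matrices, each mapping a layer to a layer. The matrices and their transposes are \emph{letters}. A \emph{word} is a composable product of letters, or the identity $I_s$ of a layer. It is \emph{closed} if it maps a layer to itself. A \emph{polynomial} is a linear combination of words between two given layers. For a tuple $\theta$ of matrices and a closed word $w$, put
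\[
\tau_\theta(w)=d^{-1}\Tr w(\theta).
\]

\begin{assumption}[Matrices]\label{ass:mat}
At time zero each matrix is of one of two types. It is either deterministic, maps between linear layers and has bounded operator norm, or it is Gaussian, with i.i.d.\ $\mathcal N(0,\sigma^2/d)$ entries independent of everything else. Here $\sigma\ge0$ may depend on the matrix. The trained matrices $W_1,\dots,W_L$ are of Gaussian type. For every closed word, $\tau_{\theta_0}(w)$ converges in probability to a constant $\tau_0(w)$.
\end{assumption}

By asymptotic freeness, the last condition restricts only the deterministic matrices.

A function $\psi:\R^k\to\R$ is \emph{admissible} if it is smooth, $\psi(-x)=-\psi(x)$, and each derivative of order at least one is bounded. A \emph{program} is a finite list of vectors, each of one of the following forms:
\begin{enumerate}[(i)]
\item a \emph{seed}, that is, an independent standard Gaussian vector in some layer;
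\item a letter applied to an earlier vector;
\item an admissible $\psi$ applied coordinatewise to earlier vectors of one layer, where $\psi$ must be linear if the layer is linear.
\end{enumerate}
We write $\xi$ for the concatenation of the seeds.

\begin{assumption}[Data features and targets]\label{ass:data}
There is a fixed number of classes, and class $i$ has probability $p_i>0$. Given the class $i$, the input $a$ and the target $y$ are two vectors of a program, depending on $i$, that uses only untrained matrices.
\end{assumption}

\begin{assumption}[Network and loss]\label{ass:net}
The network is $h_0=a$, $z_l=W_lh_{l-1}$, $h_l=\phi_l(z_l)$, with output $z_L\in\R^\ell$ in the layer of $y$. Hidden layers are neuron layers and the $\phi_l$ are admissible. The risk is
\[
\mathcal L(\theta)=\frac1\ell\,\E\sum_{j=1}^\ell f(z_{L,j},y_j),
\]
where $f(-r,-y)=f(r,y)$ and both partial derivatives of $f$ are admissible. If the output layer is linear, $f$ is a quadratic form.
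\end{assumption}

One example is the square loss with $a=\sqrt{K_i}\,v$ and $y=W^\star a+\sigma\varepsilon$, for seeds $v,\varepsilon$ and deterministic $K_i,W^\star$. Others are deep Gaussian teachers and autoencoders ($y=a$). A further example is a mixture with $\ell$ soft binary labels. Here $y=\tanh(\beta\varepsilon)$ and $a=\mu y+\sqrt K v$, with a Gaussian matrix $\mu$ of means and the logistic loss $f(r,y)=\log(2\cosh r)-yr$.

\subsection{Algorithmic set-up}

Each step draws a fresh sample, backpropagates
\begin{equation}\label{eq:back}
\delta_L=\partial_1f(z_L,y),\qquad u_l=W_{l+1}^\top\delta_{l+1},\qquad \delta_l=\phi_l'(z_l)\odot u_l,
\end{equation}
and updates, with fixed learning rates $\gamma_l\ge0$,
\begin{equation}\label{eq:sgd}
W_l\leftarrow W_l-\frac{\gamma_l}{d}\,\delta_lh_{l-1}^\top .
\end{equation}
This is the scaling of \cite{CS}. Let $\theta_k$ be the tuple of matrices after $k$ steps. From now on the program of class $i$ includes the forward pass and \eqref{eq:back}. Its only non-admissible functions are $(z,u)\mapsto\phi_l'(z)u$. All its vectors are odd functions of $\xi$.

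\section{Main Result: Deterministic dynamics for SGD}

\paragraph{Time parametrization}
Time $t$ corresponds to step $\lfloor td\rfloor$. Let $dT_R$ be the first step at which some matrix has operator norm above $R$.

\paragraph{Laws}
Let $\Laws_R$ be the pointwise closure of the set of all $\tau_\theta$ with operator norms at most $R$ and $\alpha_s/2\le d_s/d\le2\alpha_s$. It is compact, and we call its elements \emph{laws}. Fix a law $\tau$. For a polynomial $P$ from layer $s$ to itself, put $\ip P=\tau(P)/\tau(I_s)$ and $P^\perp=P-\ip PI_s$. Between different layers, put $\ip P=0$ and $P^\perp=P$.

\paragraph{Linearization}
Going through the program in order, we create formal \emph{sources} $n_m$. Each belongs to a layer and has a scalar model $N_m$. Put $c_{mm'}=\E N_mN_{m'}$. Each vector $x$ receives a formal expansion and a scalar model,
\[
\hat x=\sum_mP_{x,m}n_m,\qquad X=\sum_m\ip{P_{x,m}}N_m+G_x .
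\]
Models in different layers are independent. Within a layer the $G_x$ are centered jointly Gaussian, independent of the models of the seeds, with
\begin{equation}\label{eq:cov}
\E G_xG_{x'}=\sum_{m,m'}c_{mm'}\ip{P_{x,m}^\perp (P_{x',m'}^\perp)^\top}.
\end{equation}
There are three rules.
\begin{enumerate}[(i)]
\item A seed is a new source, with an independent standard normal model.
\item Letters and linear functions act on the expansions.
\item For nonlinear $x=\psi(x^1,\dots,x^k)$, substitute the earlier definitions to write $\psi(X^1,\dots,X^k)$ as a function $\Psi_0$ of the earlier $G_{x'}$ and the seed models of that layer. Put $b_{x'}=\E\,\partial\Psi_0/\partial G_{x'}$. Create a source $n$ with model $N$, and set
\[
N=\Psi_0-\sum_{x'}b_{x'}G_{x'},\qquad \hat x=n+\sum_{x',m}b_{x'}P^\perp_{x',m}n_m .
\]
\end{enumerate}
By Stein's lemma every $N_m$ is uncorrelated with every $G_x$. For the program of class $i$ define
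\[
C^i_{x,x'}=\sum_{m,m'}c_{mm'}P_{x,m}P_{x',m'}^\top,
\qquad\text{and put}\qquad
\mathscr L(\tau)=\sum_ip_i\,\E f(Z_L,Y).
\]
Each $C^i_{x,x'}$ is a polynomial of bounded degree. Its coefficients, and $\mathscr L$, are Lipschitz functions on $\Laws_R$ of finitely many moments. Indeed, they are built from Gaussian integrals of smooth functions with polynomially bounded derivatives. By Gaussian interpolation, such integrals are locally Lipschitz in the covariance, even where it is singular.

\paragraph{Differential equations}
Let $w$ be a closed word. If position $j$ holds $W_l$, put $(x_j,x_j',\gamma_{(j)})=(\delta_l,h_{l-1},\gamma_l)$. If it holds $W_l^\top$, exchange $x_j$ and $x'_j$. Let $S$ range over the nonempty sets of such positions. For $j\in S$, let $j^+$ be the cyclically next element of $S$, and let $w_{j,j^+}$ be the subword strictly between them. When $S=\{j\}$, this is the rest of the word, read cyclically from $j+1$. The equations are
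\begin{equation}\label{eq:ode}
\frac{\dif}{\dif t}\tau_t(w)=\mathscr F_w(\tau_t),\qquad
\mathscr F_w(\tau)=\sum_ip_i\sum_{S}\prod_{j\in S}\Big(-\gamma_{(j)}\,\tau\big(w_{j,j^+}\,C^i_{x_{j^+},x_j'}\big)\Big).
\end{equation}
A \emph{solution} on $[0,T]$ is a continuous path in some $\Laws_R$ that starts at $\tau_0$ and satisfies \eqref{eq:ode} for all $w$. Let $T_*$ be the supremum of the $T$ for which a solution exists.

\begin{theorem}[Learning curves and spectra]\label{thm:main}
Under Assumptions \ref{ass:mat}--\ref{ass:net}, $T_*>0$ and the solution is unique. For every $T<T_*$, every $R$ and every closed word $w$,
\[
\sup_{0\le t\le T,\ t<T_R}\Big(\big|\tau_{\theta_{\lfloor td\rfloor}}(w)-\tau_t(w)\big|+\big|\mathcal L(\theta_{\lfloor td\rfloor})-\mathscr L(\tau_t)\big|\Big)\longrightarrow0
\]
in probability.
\end{theorem}

\begin{theorem}[Non-explosiveness]\label{thm:nonexp}
In each case below there is $R$ such that $T_R>T$ w.h.p., and $T_*\ge T$.
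\begin{enumerate}[(a)]
\item The depth and learning rates are arbitrary, and $T\le T_0$ for some $T_0>0$ independent of $d$.
\item $L=1$ and $T$ is arbitrary.
\item $L=2$, $f=(r-y)^2/2$, and $\gamma_2\alpha_1\sup\phi_1^2<2$, where $\alpha_1$ is the relative hidden width. Both $\gamma_1$ and $T$ are arbitrary.
\end{enumerate}
\end{theorem}

In these cases the singular value distribution of every polynomial in the matrices has a deterministic limit, since its moments converge and its support is bounded.

The proof has four steps.
\begin{enumerate}
\item A rank-one update changes a trace by a polynomial in bilinear forms of one sample (Section \ref{sec:doob}).
\item Dimension-free moment bounds for backpropagation imply that the weights stay delocalized (Sections \ref{sec:mom} and \ref{sec:deloc}).
\item For delocalized weights, the linearization computes these bilinear forms. Hence SGD approximately solves \eqref{eq:ode} (Sections \ref{sec:one} and \ref{sec:approx}).
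\item Uniqueness and the removal of the stopping time are in Appendix \ref{app:A}.
\end{enumerate}

\section{Illustrative example: Two-layer networks}\label{sec:two}

Take one class, $a=\sqrt Kv$, $y=W^\star a+\sigma\varepsilon$, and the square loss. Write $W=W_1$ and $V=W_2$. Let $Z\sim\mathcal N(0,\ip{WKW^\top})$, and put
\[
b=\E\phi'(Z),\qquad N_1=\phi(Z)-bZ,\qquad \omega=\ip{V^\top V},\qquad \Delta=bVW-W^\star .
\]
The model of $u_1$ is $U=G+\omega N_1$, where $\E GZ=\ip{V^\top\Delta KW^\top}$ and
\[
\E G^2=\ip{V^\top\Delta K\Delta^\top V}+\sigma^2\omega+\big(\ip{(V^\top V)^2}-\omega^2\big)\E N_1^2 .
\]
With $c=\E[\phi''(Z)U]+\omega\operatorname{Var}\phi'(Z)$ and $N_2=\phi'(Z)U-bG-cZ$, the rules give
\begin{gather*}
\hat h_1=bW\hat a+n_1,\qquad \hat\delta_2=\Delta\hat a+Vn_1-\sigma\hat\varepsilon,\qquad
\hat\delta_1=b(V^\top\hat\delta_2-\omega n_1)+cW\hat a+n_2,\\
2\mathscr L=\ip{\Delta K\Delta^\top}+\ip{VV^\top}\E N_1^2+\sigma^2 .
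\end{gather*}
So the network trains like a linear network with correlated forward and backward noise. The gains and noise levels depend on the current law.

Now take $\phi(z)=z$, $K=I$, $y=0$, all dimensions $d$, initial variances $1/d$ and $\gamma_1=\gamma_2=\gamma$. Then $2\mathscr L=\tau(VWW^\top V^\top)$. The set $S$ of all four positions contributes $\gamma^4(2\mathscr L)^3$ to \eqref{eq:ode}. The initial slope of the learning curve therefore has degree four in $\gamma$. For a diffusion whose drift and noise are both proportional to $\gamma$, such as homogenized SGD \cite{CPPS,CS}, It\^o's formula gives degree at most two.

\section{Gaussian Mixture with MSE Loss: A spectral phase transition}

Take $L=1$, $\ell/d\to\alpha$, the square loss and $\gamma>0$. In class $i$ let $a\sim\mathcal N(0,\kappa_iI_d)$ and $y=W^\star a+\sigma_i\varepsilon$, with $\kappa_i,\sigma_i>0$. To isolate the effect of noise, start SGD at $W^\star$. The error $X=W-W^\star$ then runs SGD with zero teacher from zero, so our theorems apply for all time. Let $\nu_t$ be the limiting spectral law of $X^\top X$. Put
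\[
A_i=\gamma\kappa_i(2-\gamma\kappa_i),\qquad B_i=\gamma^2\kappa_i\sigma_i^2,\qquad
\Lambda(\eta)=\sum_ip_i\log(1-A_i\eta),\qquad \gamma_c=\frac{2\sum p_i\kappa_i}{\sum p_i\kappa_i^2}.
\]

\begin{proposition}\label{prop:ls}
For $x>0$ let $U(t,x)=\int\log(1+\lambda/x)\,\dif\nu_t(\lambda)$ and $\eta=-x\,\partial_xU$. Then
\begin{equation}\label{eq:hj}
\partial_tU=H(\eta,x):=\sum_ip_i\log\Big(1-A_i\eta+\frac{B_i(1-\eta)(\alpha-\eta)}x\Big).
\end{equation}
Suppose some $A_i\ne0$, and let $\eta_*$ maximize $\Lambda$ on $[0,1\wedge\alpha]$. As $t\to\infty$, $\nu_t$ converges weakly on $[0,\infty]$ to a law $\nu_\infty$ with mass $\eta_*$ at infinity.
\begin{enumerate}
\item If $\gamma<\gamma_c$, then $\nu_\infty$ has bounded support. It is a rescaled Marchenko--Pastur law with ratio $\alpha$ if and only if $A_i/B_i$ does not depend on $i$.
\item If $\eta_*<1\wedge\alpha$ and $\Lambda'(\eta_*)=0$, then as $\lambda\to\infty$,
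\[
\nu_\infty\big((\lambda,\infty)\big)\sim\frac2\pi\sqrt{\frac{2J}{|\Lambda''(\eta_*)|}}\;\lambda^{-1/2},\qquad
J=(1-\eta_*)(\alpha-\eta_*)\sum_i\frac{p_iB_i}{1-A_i\eta_*}.
\]
If the $\kappa_i$ are not all equal, this case holds on a nonempty interval $\gamma\in[\gamma_c,\gamma_c')$.
\end{enumerate}
\end{proposition}

For one class, the limit is Marchenko--Pastur below $\gamma_c$, and the largest possible mass $1\wedge\alpha$ escapes above it. With unequal variances the risk still diverges from $\gamma_c$ on. However, no mass escapes at $\gamma_c$, only a small fraction escapes just above it, and what remains is heavy-tailed. The proof is in Appendix \ref{app:B}.

\section{Proof of Theorem \ref{thm:main}}

Constants in this section may depend on $R$ and $T$.

\subsection{Doob decomposition}\label{sec:doob}

In one step the letter at a trained position $j$ changes by $-\gamma_{(j)}x_jx_j'^\top/d$. Expanding the product gives the exact identity
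\begin{equation}\label{eq:inc}
\Tr w(\theta_{k+1})-\Tr w(\theta_k)=\sum_S\prod_{j\in S}\Big(-\frac{\gamma_{(j)}}d\,x_j'^\top w_{j,j^+}x_{j^+}\Big).
\end{equation}
Let $F_w(\theta_k)$ be its conditional mean. By Lemma \ref{lem:mom} below, \eqref{eq:inc} has bounded conditional moments of every order before $T_R$. Thus, for $k\le d(T\wedge T_R)$,
\begin{equation}\label{eq:doob}
\tau_{\theta_k}(w)=\tau_{\theta_0}(w)+\frac1d\sum_{j<k}F_w(\theta_j)+\mathcal M_k,\qquad |F_w|\le C,\qquad \E\max_k\mathcal M_k^2\le\frac Cd .
\end{equation}

\subsection{Moment bounds for backpropagation}\label{sec:mom}

Fix a class, and deterministic matrices of operator norm at most $R$. A \emph{chain} is a product of letters and of diagonal matrices $\operatorname{diag}\partial_j\psi(x^1,\dots,x^k)$, where $\psi(x^1,\dots,x^k)$ is a line of the program. Perturb each letter $A$ in a direction $V_A$, and each seed in a direction $\zeta$. By the chain rule, the differential of a program vector is a finite sum
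\begin{equation}\label{eq:diff}
\dif x=\sum MV_Ax'+\sum M\zeta ,
\end{equation}
where the $M$ are chains and the $x'$ are program vectors. Chains are not bounded in operator norm, because of the factors $\operatorname{diag}(\phi''(z)\odot u)$. For a random vector $Y$ and $p\ge2$, put $|Y|_p=(\sum_j\|Y_j\|_p^2)^{1/2}$. This dominates the $L^p$ norm of $\|Y\|$, with equality for $p=2$.

\begin{lemma}\label{lem:mom}
For each chain $M$, program vectors $x,x'$ and $p\ge2$, there is $C$ such that for all deterministic vectors $v$ and matrices $V$,
\[
|Mv|_p\le C\|v\|,\qquad |MVx|_p\le C\|V\|,\qquad \|x'^\top Vx-\E\, x'^\top Vx\|_p\le C\|V\| .
\]
In particular $\|v^\top x\|_p\le C\|v\|$ and $|Mx|_p\le C\sqrt d$.
\end{lemma}

\begin{proof}
We use the Gaussian Poincar\'e inequality in $L^p$,
\begin{equation}\label{eq:poin}
\|F-\E F\|_p\le C_p\big\|\,\|\nabla F\|\,\big\|_p .
\end{equation}
By \eqref{eq:diff} and \eqref{eq:poin}, the third bound follows from the second. Normalize $\|v\|=\|V\|=1$.

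Let $\chi$ be admissible and bounded, with $\chi(u)=u$ on $[-1,1]$ and $|\chi(u)|\le|u|$. For $r=1,2,4,\dots$ replace each $\phi_l'(z)u$ in the program by $\phi_l'(z)\,r\chi(u/r)$. Mark the resulting objects by a superscript $r$. For some constant $K$, each $x^r$ is odd and $Cr^K$-Lipschitz in $\xi$. Each diagonal factor has entries bounded by $Cr$, and its diagonal is a $Cr^K$-Lipschitz vector.

\emph{Step 1: $|M^rv|_p$ and $|M^rVx^r|_p$ are bounded by polynomials in $r$.}
Drop the superscript, and induct on the number of diagonal factors, for all $p$ at once. At each stage treat $Y=v$ first and then $Y=Vx$. Apply \eqref{eq:poin} to each coordinate of $MY$. The squared means sum to at most $\E\|MY\|^2$. This is polynomial in $r$, because $\|M\|_\op$ and $\E\|Y\|^2$ are.

Write $M=M'DM''$ with $D$ a diagonal factor. Differentiating $D$ contributes to $\nabla(MY)_j$ a vector of norm at most $Cr^K(\sum_mM_{jm}'^2(M''Y)_m^2)^{1/2}$. The squared $L^p$ norms of these contributions, summed over $j$, are at most
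\[
Cr^{2K}\sum_{j,m}\|M'_{jm}\|_{2p}^2\|(M''Y)_m\|_{2p}^2\le Cr^{2K}\max_m|M'e_m|_{2p}^2\,|M''Y|_{2p}^2 .
\]
Both $M'$ and $M''$ have fewer diagonal factors. If $Y=Vx$, differentiating $x$ contributes at most $Cr^K\|V^\top M^\top e_j\|$. The corresponding sum is at most $Cr^{2K}\sum_m|MVe_m|_p^2$, which the case $Y=v$ controls.

\emph{Step 2: removing $r$.}
Say that $Y^r$ \emph{settles} in a norm if $Y^1$ is bounded, and $Y^{2r}-Y^r=O(r^{-q})$ for every $q$, uniformly in $d,v,V$ and the matrices. For $p>2$, H\"older's inequality gives $|Y|_p\le|Y|_2^\beta|Y|_{2p}^{1-\beta}$ with $\beta=1/(p-1)$. By Step 1, if $M^rv$ or $M^rVx^r$ settles in $|\cdot|_2$, it settles in every $|\cdot|_p$.

We show, in the order of the program, that $v^\top x^r$ settles in every $L^p$. Suppose this holds for all vectors before $x$. Then the entries of the diagonal factors formed from those vectors settle in every $L^p$. For admissible $\psi$ this is clear. For $\psi=\phi'(z)u$, the gradient is locally Lipschitz with constant $C(1+|u|)$. Its modification is bounded by $C(1+|u|)$ and differs from it only when $|u|>r$. So the claim follows from H\"older's and Markov's inequalities.

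Multiplying by such a factor preserves settling in all $|\cdot|_p$, by H\"older's inequality. Multiplying by a letter preserves settling in $|\cdot|_2$, hence in all $|\cdot|_p$. So $M^rv$ settles for every chain made of these factors. The gradient of $v^\top x^r$ is a sum of such vectors, and its mean is zero. Applying \eqref{eq:poin} to $v^\top(x^{2r}-x^r)$ completes the induction.

Row by row, $Vx^r$ now settles in every $|\cdot|_p$, and therefore so does $M^rVx^r$. For each $\xi$ the modification is inactive once $r$ is large. Fatou's lemma finishes the proof.
\end{proof}

\subsection{The weights stay delocalized}\label{sec:deloc}

Give each matrix of Gaussian type a radius $\rho\le R$. Choose a smooth odd $1$-Lipschitz function that is the identity on $[-\rho,\rho]$ and is bounded by $\rho+1$. To \emph{cap} the matrix is to apply this function to its singular values. By the Daleckii--Krein formula for the symmetric dilation, capping is a $C^1$ map whose derivative is a Hilbert--Schmidt contraction.

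Let $\bar\theta_k$ be SGD with capping at time zero and after every step. It equals $\theta_k$ until some matrix exceeds its radius. Let $\mathcal H$ be the Euclidean space of the matrices of Gaussian type, so that $\dim\mathcal H\le Cd^2$. In this subsection we condition on the sequence of classes. All bounds are uniform in that sequence.

\begin{lemma}\label{lem:conc}
Let $F:\mathcal H\to\R$ be $C^1$, with $\|\nabla F\|\le C$ where all operator norms are at most $R+1$. For each $\epsilon>0$, $|F(\bar\theta_k)-\E F(\bar\theta_k)|\le d^{-1/2+\epsilon}$ w.o.p., uniformly in $F$ and $k\le Td$.
\end{lemma}

\begin{proof}
Let $\mathcal J_k$ be the Jacobian of $\bar\theta_k$ with respect to all standard Gaussian variables in the initialization and the samples. Put $Q_k=d\,\mathcal J_k\mathcal J_k^\top$, so that $\|Q_0\|_\op\le C$. We claim that for each integer $q\ge1$,
\begin{equation}\label{eq:schatten}
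\E\Tr Q_k^q\le C_qd^2 .
\end{equation}
Given this, \eqref{eq:poin} yields $\E|F-\E F|^{2q}\le C_qd^{2-q}$, and Markov's inequality proves the lemma.

Write \eqref{eq:sgd} as $\theta\mapsto\theta-g(\theta,\xi)/d$. Put $B=d^{-1}\partial_\theta g$, $\Gamma=d^{-1/2}\partial_\xi g$ and $\mathcal T=[\,I-B,\ -\Gamma\,]$. Before capping, the new matrix $Q$ is $\mathcal T\operatorname{diag}(Q_k,I)\mathcal T^\top$. Capping does not increase $\Tr Q^q$. The Lieb--Thirring inequality says that $\Tr(XY)^q\le\Tr X^qY^q$ for $X,Y\succeq0$. With $X=\mathcal T^\top\mathcal T$ it gives
\begin{equation}\label{eq:lt}
\Tr Q_{k+1}^q\le\Tr\big[(I-B)^\top(\mathcal T\mathcal T^\top)^{q-1}(I-B)\,Q_k^q\big]+\Tr\big[(\mathcal T\mathcal T^\top)^{q-1}\Gamma\Gamma^\top\big].
\end{equation}
Here $\mathcal T\mathcal T^\top=(I-B)(I-B)^\top+\Gamma\Gamma^\top$. We will show that every nonempty product $\Pi$ of $B$, $B^\top$ and $\Gamma\Gamma^\top$ satisfies
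\begin{equation}\label{eq:small}
\|\E_\xi\Pi\|_\op\le C/d .
\end{equation}
The new sample is independent of $(\bar\theta_k,Q_k)$. So \eqref{eq:lt} then gives $\E\Tr Q_{k+1}^q\le(1+C/d)\E\Tr Q_k^q+Cd$, and \eqref{eq:schatten} follows.

For a letter $A$ and a program vector $x$, define an operator on $\mathcal H$ by $\mathcal SV=V_Ax/\sqrt d$. By \eqref{eq:diff}, $B$ and $\Gamma\Gamma^\top$ are finite linear combinations of terms $\mathcal S^\top M\mathcal S'$. A product $\mathcal S\mathcal S'^\top$ equals $(x^\top x'/d)I$ if the two letters agree. It equals $x'x^\top/d$ if they are transposes of each other, and it is zero otherwise. Thus $\Pi$ is a finite linear combination of terms
\[
\mathcal S^\top M_1Z_1M_2\cdots Z_{k-1}M_k\mathcal S',
\]
with each $Z_j$ of one of these two forms. For any vector $Y$,
\[
\|M(x'x^\top/d)Y\|\le\frac{\|Mx'\|}{\sqrt d}\,\frac{\|x\|}{\sqrt d}\,\|Y\| .
\]
These two ratios, and the scalars $x^\top x'/d$, are bounded in every $L^p$ by Lemma \ref{lem:mom}. Extracting them from $M_1Z_1\cdots M_k\mathcal S'V'$ leaves a single chain applied to $\mathcal S'V'$. For deterministic unit $V,V'\in\mathcal H$, Lemma \ref{lem:mom} and H\"older's inequality show that both $\mathcal SV$ and $M_1Z_1\cdots M_k\mathcal S'V'$ have $L^2$ norm at most $C/\sqrt d$. Cauchy--Schwarz gives \eqref{eq:small}.
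\end{proof}

For a word $P$ between neuron layers, let $P^\circ=P-(\Tr P/d_s)I_s$ if $P$ is closed on layer $s$, and $P^\circ=P$ otherwise. A deterministic sequence of tuples is \emph{delocalized} if $\max_{j,j'}|P^\circ_{jj'}|=O(d^{-1/2+\epsilon})$ for every such $P$ and every $\epsilon>0$.

\begin{lemma}\label{lem:deloc}
For every word $P$ between neuron layers and every $\epsilon>0$, w.o.p.
\[
\max_{k\le Td}\ \max_{j,j'}|P^\circ(\bar\theta_k)_{jj'}|\le d^{-1/2+\epsilon}.
\]
\end{lemma}

\begin{proof}
Choose a signed permutation $O_s$ in each neuron layer, and $O_s=I$ in each linear layer. Replace each matrix $A$ from $s'$ to $s$ by $O_sAO_{s'}^\top$, and apply $O_s$ to the seeds of layer $s$. This preserves the law of the initialization and the seeds. All coordinatewise functions are odd, so it commutes with the programs, with \eqref{eq:sgd} and with capping. It therefore preserves the law of $\bar\theta_k$. Hence $\E P(\bar\theta_k)$ is a multiple of the identity if $P$ is closed, and is zero otherwise. Apply Lemma \ref{lem:conc} to each entry of $P$ and take a union bound.
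\end{proof}

\subsection{One sample through a delocalized network}\label{sec:one}

\begin{lemma}\label{lem:one}
Take a deterministic delocalized sequence of tuples with bounded operator norms and $\tau_\theta\to\tau$. In class $i$, for all program vectors $x,x'$ and compatible polynomials $P$,
\[
\frac1d\,x'^\top Px\to\tau(PC^i_{x,x'}),\qquad \frac1\ell\sum_jf(z_{L,j},y_j)\to\E f(Z_L,Y)
\]
in probability.
\end{lemma}

\begin{proof}
Use the coefficients computed from $\tau$ to realize the sources as actual vectors. In neuron layers put $g_x=\sum_mP_{x,m}^\perp n_m$. Define $n_m$ coordinatewise by the formula for $N_m$, with $g$ in place of $G$. By induction $x=\sum_mP_{x,m}n_m$ exactly.

This rewrites the program in a \emph{normal form}. Starting from the seeds, each step creates, in a neuron layer, either
\[
g=\sum_mP_mn_m\ \text{ with all }\ip{P_m}=0,\qquad\text{or}\qquad n=\Psi(g,\xi)\ \text{ with $\Psi$ odd and }\E\nabla_G\Psi=0 .
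\]
Here $(g,\xi)$ lists the earlier vectors $g$ and the seeds of that layer, and $(G,\Xi)$ denotes its Gaussian model, given by \eqref{eq:cov}. Each $\Psi$ is smooth, with at most linear growth. We prove:
\begin{enumerate}[(A)]
\item in each neuron layer, the empirical law of the coordinates of $\pm(g,\xi)$ converges in probability to the law of $(G,\Xi)$, in the $2$-Wasserstein distance;
\item $n_{m'}^\top Pn_m/d\to c_{mm'}\tau(P)$ in probability, with limit zero for different layers.
\end{enumerate}
The first assertion of the lemma follows from (B). The second follows from (A), or from the first if the output layer is linear. In Steps 1 and 2 we treat normal forms in which every $\Psi$ is instead an odd polynomial.

\emph{Step 1: the limits depend only on $\tau$.}
A \emph{diagram} $\mathcal G$ is a connected multigraph with even degrees. Its vertices are labeled by layers, and its oriented edges by compatible polynomials. Vertices in linear layers must have degree two. Its value $\operatorname{val}\mathcal G$ is the sum, over one coordinate per vertex, of the product of the corresponding matrix entries.

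We claim that $\operatorname{val}\mathcal G/d$ converges to a limit depending only on $\mathcal G$ and $\tau$. Induct on the number $e$ of edges. The claim is clear for a single vertex with at most one loop. Otherwise, a vertex of degree two can be summed out, which multiplies its two edge labels. So suppose that all degrees are at least four. Then there are at most $e/2$ vertices, all in neuron layers. Split each label into $P^\circ$ and a convergent multiple of the identity. An identity edge can be contracted, or deleted if it is a loop, and this leaves a diagram with fewer edges. The term with all labels $P^\circ$ is $O(d^{e/2}d^{e(-1/2+\epsilon)})=o(d)$. This proves the claim.

Now take the quantity in (B), or the empirical average of an even polynomial of $(g,\xi)$. Expanding the definitions gives a finite sum over trees, with seeds at the leaves and even degrees elsewhere. Wick's formula identifies the leaves in pairs, which produces diagrams. So the expectation converges to a limit depending only on $\tau$. In the variance, only pairings that connect two trees remain. They contribute $O(d)/d^2$. So the quantity converges in $L^2$ to that limit.

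\emph{Step 2: identification of the limits.}
Conjugate the matrices as in Lemma \ref{lem:deloc}, now with independent Haar orthogonal $O_s$ in the neuron layers. This preserves $\tau_\theta$. The new sequence is almost surely delocalized, by concentration of measure and Borel--Cantelli. By Step 1 we may compute the limits in this model, where $g=O_s\sum_mP_mO_{s(m)}^\top n_m$ and $s(m)$ is the layer of $n_m$.

Write $x\approx x'$ if $\|x-x'\|^2/d\to0$ in probability. Reveal the seeds, and then reveal the $O_s$ by adaptive queries of $O_s$ and $O_s^\top$. After finitely many queries, $O_s$ is known on a subspace of bounded dimension and is conditionally Haar on its complement. Suppose a known vector $v$ has projection $\approx0$ on that subspace, and $\|v\|^2/d_s\to\rho^2$. Then $O_sv\approx\rho\zeta$, where $\zeta$ is a standard Gaussian vector independent of the past. The same holds for $O_s^\top$.

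We construct vectors $g'$ and $\bar n'$ step by step. With $\bar g'=\sum_mP_m\bar n'_m$ and $n'=\Psi(g',\xi)$, they will satisfy:
\begin{enumerate}[(i)]
\item $O_s\bar g'\approx g'$ and $O_s^\top n'\approx\bar n'$;
\item the coordinates of $(g',\xi)$ are i.i.d.\ copies of $(G,\Xi)$, and those of $\bar n'$ are i.i.d.\ centered Gaussian with covariance $c$, independently across layers.
\end{enumerate}
For a seed, $n'$ is the seed itself, and in a linear layer $\bar n'=n'$.

By (ii), the normalized Gram matrix of $(\bar g',\bar n')$ in a neuron layer converges to $\operatorname{diag}(\operatorname{Cov}G,c)$. The off-diagonal block vanishes because $\ip{P_m}=0$. The Gram matrix of $(g',n')$ has the same limit, because $\E NG=0$. Both statements remain true when the next $\bar g'$ or $n'$ is adjoined.

Given a new $\bar g'$, let $\sum\beta_jG_j$ be the $L^2$ projection of its model onto the earlier $G_j$, and let $\rho^2$ be the residual variance. Then $v=\bar g'-\sum\beta_j\bar g_j'$ is asymptotically orthogonal to all earlier $\bar g'$ and $\bar n'$. If $\rho=0$, make no query. If $\rho>0$, query $O_sv$. Only residuals with $\rho>0$ are ever queried, so the revealed subspace has an asymptotically orthonormal basis, and the projection of $v$ on it is $\approx0$. Set $g'=\sum\beta_jg_j'+\rho\zeta$. A new $n'$ is treated in the same way, using $O_s^\top$ and the earlier $N_m$. This preserves (i) and (ii).

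By Step 1, the true vectors have empirical moments of every order that are bounded in probability. So $g\approx g'$ implies $\Psi(g,\xi)\approx\Psi(g',\xi)$, by H\"older's inequality. By (i) and induction, $g\approx g'$ and $n\approx n'$ throughout. Then (ii) identifies the limits in Step 1 as those in (B) and the even moments of $(G,\Xi)$. A Gaussian law is determined by its moments. Hence (A) holds for the original matrices, with convergence of all moments.

\emph{Step 3: approximation by polynomials.}
We show, by induction on the steps, that for each $\epsilon>0$ there is a polynomial normal form with the same $P_m$, marked by tildes, with three properties:
\begin{itemize}
\item corresponding vectors differ by at most $\epsilon\sqrt d$ w.h.p.;
\item the covariances of $G$ and $\tilde G$ differ by at most $\epsilon$;
\item $\|(\Psi-\tilde\Psi)(\tilde G,\Xi)\|_2\le\epsilon$ for each $\Psi$.
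\end{itemize}
The last two imply $\tilde c\to c$ as $\epsilon\to0$. A step creating $g$ is then immediate, from \eqref{eq:cov} and the operator norm bounds.

For a step creating $n$, choose an odd polynomial $\Psi_1$ with $\|(\Psi-\Psi_1)(G,\Xi)\|_2<\epsilon$. Put $\tilde\Psi=\Psi_1-g^\top\E\nabla_G\Psi_1(\tilde G,\Xi)$, so that the normal form condition holds. Let the accuracy of the earlier steps tend to zero. The $L^2$ norm of the subtracted term tends to that of the projection of $\Psi_1(G,\Xi)$ on the span of $G$. This is below $\epsilon$, since $\Psi(G,\Xi)$ is orthogonal to that span. So eventually $\|(\Psi-\tilde\Psi)(\tilde G,\Xi)\|_2<2\epsilon$. By Step 2 this also controls $\|(\Psi-\tilde\Psi)(\tilde g,\xi)\|/\sqrt{d_s}$. Finally, for each $\rho\ge1$, linear growth gives the coordinatewise bound
\[
|\Psi(g,\xi)-\Psi(\tilde g,\xi)|\le C_\rho|g-\tilde g|+C|(\tilde g,\xi)|\mathbf 1_{\{|(\tilde g,\xi)|>\rho\}} .
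\]
By Step 2, the last term has small empirical mean square when $\rho$ is large. This completes the induction. Letting $\epsilon\to0$ proves (A) and (B).
\end{proof}

\subsection{SGD is an approximate solution}\label{sec:approx}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix any $T>0$. Enlarge $R$ so that it bounds the initial norms w.h.p. Let $\mathcal D_d$ be the set of tuples with norms at most $R$ such that, for all $m\le m_d$, every word $P$ of length at most $m$ between neuron layers satisfies $\max|P^\circ_{jj'}|\le d^{-1/2+1/m}$. If $m_d\to\infty$ slowly enough, Lemma \ref{lem:deloc} shows that w.h.p.\ $\theta_k\in\mathcal D_d$ for all $k\le Td$ before $T_R$.

Every sequence chosen from the sets $\mathcal D_d$ is delocalized, and has a subsequence along which $\tau_\theta$ converges. Apply Lemma \ref{lem:one} to it. Uniform integrability comes from Lemma \ref{lem:mom}, and the limits are continuous on $\Laws_R$. We obtain, for each class and program vector $x$,
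\begin{equation}\label{eq:unif}
\sup_{\theta\in\mathcal D_d}\Big(|F_w(\theta)-\mathscr F_w(\tau_\theta)|+|\mathcal L(\theta)-\mathscr L(\tau_\theta)|+\big|d^{-1}\E_\xi\|x\|^2-\tau_\theta(C^i_{x,x})\big|\Big)\to0 .
\end{equation}

Stop the path $t\mapsto\tau_{\theta_{\lfloor td\rfloor}}$ at the last step before $T_R$. By \eqref{eq:doob}, this path and $T\wedge T_R$ are jointly tight, with continuous limit paths. By \eqref{eq:doob} and \eqref{eq:unif}, every limit point $(\tau',T')$ is almost surely a solution of \eqref{eq:ode} on $[0,T']$. In particular $T_*\ge T$ whenever $T_R>T$ w.h.p. Appendix \ref{app:nonexp} verifies this for some $T>0$, without using existence of a solution. So $T_*>0$.

By Lemma \ref{lem:uniq} the solution is unique. For $T<T_*$ it follows that $\tau'=\tau$ on $[0,T']$, which proves the convergence of the moments. The convergence of the risk follows from \eqref{eq:unif}.
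\end{proof}

\appendix
\section{Details of main theorem proof}\label{app:A}

\subsection{Uniqueness of solutions}

\begin{lemma}\label{lem:uniq}
Two solutions of \eqref{eq:ode} with the same initial law coincide.
\end{lemma}

\begin{proof}
Let both lie in $\Laws_R$, with $R\ge1$. Let $e_k(t)$ be their largest difference on closed words of length at most $k$, so that $e_k\le CR^k$. There are constants $K,D$ such that a factor in \eqref{eq:ode} whose subword has length $m$ is bounded by $KR^m$, and its values at the two solutions differ by at most $K(e_{m+D}+R^me_D)$.

For a word of length $k$, telescope each product. The factor that is differenced has at most $k$ possible starting positions. Given its length $m$, the remaining factors, summed over the rest of $S$, contribute at most $(R+K)^{k-1-m}$. Hence
\[
e_k(t)\le Kk\sum_{m<k}(R+K)^{k-1-m}\int_0^t(e_{m+D}+R^me_D)\,\dif s .
\]
Put $\rho_0=2(R+K)$ and $E_\rho=\sup_ke_k/\rho^k$. For $\rho\in[\rho_0,2\rho_0]$ we get $e_k(t)\le Ck\rho^k\int_0^tE_\rho$. Therefore, for $\rho_0\le\rho<\rho'\le2\rho_0$,
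\[
E_{\rho'}(t)\le\frac{C}{\rho'-\rho}\int_0^tE_\rho(s)\,\dif s .
\]
Iterating over $n$ equal increments of $\rho$ gives $E_{2\rho_0}(t)\le C(Cnt)^n/n!$. This tends to zero for $t$ below a positive constant that depends only on $R$ and the model. Repeat on successive intervals.
\end{proof}

\subsection{Non-explosiveness (removing the stopping time)}\label{app:nonexp}

Call a random vector $x$ \emph{$\sigma$-regular} if, for every deterministic $G\succeq0$,
\[
\big\|\big(\sqrt{x^\top Gx}-\sigma\sqrt{\Tr G}\big)_+\big\|_8\le\sigma\|G\|_\op^{1/2}.
\]
Before $T_R$, program vectors are $\sigma(R)$-regular. This follows from Lemma \ref{lem:mom}, the inequality $(\sqrt q-\sqrt{q'})_+\le(q-q')_+/\sqrt{q'}$, and $\|G\|^2\le\|G\|_\op\Tr G$.

If $\E e^{v^\top x}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, then $x$ is $C\sigma$-regular. Indeed, by \cite{HKZ},
\[
\Pr\big(x^\top Gx>\sigma^2(\Tr G+2\|G\|\sqrt t+2\|G\|_\op t)\big)\le e^{-t}.
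\]

\begin{lemma}\label{lem:barrier}
Let $x_1,\dots,x_n$ be adapted, each $\sigma$-regular given the past, and let $b>0$. For an absolute constant $C$,
\[
\Pr\Big(\max_k\|x_k\|^2\le b,\ \Big\|\sum_kx_kx_k^\top\Big\|_\op>4b+C\sigma^2n\Big)\le C/n .
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$, and replace $x_k$ by zero when $\|x_k\|^2>b$. Put $A_k=\sum_{j\le k}x_jx_j^\top$. Let $\Phi(u,A)=\sum(u-\lambda_j)^{-1}$, summed over the nonzero eigenvalues of $A$. Starting from $u_0=4b+64n$, we construct increasing $u_k>\|A_k\|_\op$ with $\Phi(u_k,A_k)\le2k/u_0\le1/32$.

Given $(u,A)$ and the next vector $x$, let $\zeta_j$ be the squared component of $x$ along the eigenvector of $\lambda_j\ne0$. For $\Delta\ge1$ put
\[
q_m=\sum_j\frac{\zeta_j}{(u+\Delta-\lambda_j)^m},\qquad D=\Phi(u,A)-\Phi(u+\Delta,A)\ge\sum_j\frac{\Delta}{(u+\Delta-\lambda_j)^2}.
\]
Call $\Delta$ good if $q_1\le1/4$ and $2q_2\le D$. In that case $G=(u+\Delta-A)^{-1}$ satisfies $x^\top Gx\le q_1+b/u_0\le1/2$. So $u+\Delta>\|A+xx^\top\|_\op$. By Sherman--Morrison, adding $xx^\top$ raises the trace of the resolvent by at most $2x^\top G^2x\le D+1/(2u_0)$. The rank rises by at most one. Hence $\Phi(u+\Delta,A+xx^\top)\le\Phi(u,A)+2/u_0$.

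The matrix of the quadratic form $q_1$ has trace at most $1/32$ and norm at most $1/\Delta$. Regularity gives $\Pr(q_1>1/4)\le C\Delta^{-4}$. It also gives $\|\zeta_j\|_4\le4$, so $\|q_2\|_4\le4D/\Delta$ and $\Pr(2q_2>D)\le C\Delta^{-4}$. Increase $u$ by the least good $\Delta\in\{1,2,4,\dots\}$. This increment has bounded conditional second moment. By Chebyshev's inequality for martingales, $u_n\le u_0+Cn$ with probability at least $1-C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonexp}]
Let $R_0$ bound all initial norms w.h.p. Over any interval of steps, $W_l$ changes in operator norm by at most
\begin{equation}\label{eq:move}
\frac{\gamma_l}d\Big\|\sum\delta_l\delta_l^\top\Big\|_\op^{1/2}\Big\|\sum h_{l-1}h_{l-1}^\top\Big\|_\op^{1/2}.
\end{equation}
By Lemma \ref{lem:mom} and a union bound, w.h.p.\ every $\|x\|^2/d$ computed before $T\wedge T_R$ is within $o(1)$ of its mean given the past and the class.

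(a) Put $b=1+\max_{i,x}\tau_0(C^i_{x,x})$ and $\bar\gamma=\max\gamma_l$, and choose $R=R_0+5\bar\gamma b$. By \eqref{eq:doob}, each moment moves by at most $C(R)t+o(1)$ up to time $t$. So by \eqref{eq:unif}, if $T_0$ is small, w.h.p.\ all vectors computed before $T_0\wedge T_R$ satisfy $\|x\|^2\le bd$. Lemma \ref{lem:barrier} then bounds \eqref{eq:move} by $\bar\gamma(4b+C\sigma(R)^2T_0)$, up to and including the exit step. For small $T_0$ this is at most $5\bar\gamma b$. So no exit occurs.

For (b) and (c) we establish the following, with constants independent of $R$. W.h.p., up to $T\wedge T_R$:
\begin{itemize}
\item all matrices other than $W_1$ have norm at most $C$;
\item $\|a\|^2$ and $\|\delta_1\|^2$ are at most $Cd$;
\item $a$ is conditionally $C$-regular, and $\delta_1$ is conditionally $C(1+\|W_1\|_\op)$-regular.
\end{itemize}
This suffices. Consider a time window of length $\epsilon$, stopped when $\|W_1\|_\op$ first exceeds $r\le R$. By Lemma \ref{lem:barrier}, \eqref{eq:move} is w.h.p.\ at most $C+Cr\sqrt\epsilon$. Fix $\epsilon$ so that this is at most $C+r/2$. Put $r_0=R_0$ and $r_{j+1}=2(r_j+C)$. By induction $\|W_1\|_\op\le r_j$ during the $j$th window. There are finitely many windows, so a large enough $R$ is never reached.

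The claims about $a$ hold because it is an odd Lipschitz function of $\xi$, and they hold equally for $y$. It remains to treat $\delta_1$ and $W_2$.

(b) Here $\delta_1$ is odd and $C(1+\|W_1\|_\op)$-Lipschitz, so Gaussian concentration gives regularity. The $L^4$ norms of $\|W_1a\|$ and $\|\delta_1\|$ are at most $C(\sqrt d+\|W_1\|)$. For $w=W_1W_1^\top$, \eqref{eq:inc} therefore gives $F_w(\theta)\le C(1+\tau_\theta(w))$, with $C$ independent of $R$. By \eqref{eq:doob} and Gronwall's inequality, $\|W_1\|^2\le Cd$. Hence $\|\delta_1\|^2\le Cd$.

(c) Fix a unit vector $v$ in the output layer, and put $e=v^\top\delta_2$, so that $v^\top W_2h_1=e+v^\top y$. By hypothesis $\gamma_2\|h_1\|^2/d\le2-c$ for some $c>0$ and all large $d$. One step changes $\|W_2^\top v\|^2$ by
\[
-\frac{2\gamma_2}de(e+v^\top y)+\frac{\gamma_2^2}{d^2}e^2\|h_1\|^2\le\frac{\gamma_2}{cd}(v^\top y)^2 .
\]
Lemma \ref{lem:barrier}, applied to $y$, gives $\|W_2\|_\op\le R_2$ on $[0,T]$ w.h.p., with $R_2$ independent of $R$. Since $\phi_1$ is bounded, it follows that $\|u_1\|^2$ and $\|\delta_1\|^2$ are at most $Cd$.

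Next use the capped process with radius $R$ for $W_1$, $R_2$ for $W_2$, and $R_0$ for the other matrices. For a fixed class let $F_j(\theta)=\E_\xi u_{1,j}^2$. By \eqref{eq:diff} and Lemma \ref{lem:mom}, $\|\nabla F_j\|\le C(R)$. By permutation symmetry, $\E F_j(\bar\theta_k)$ equals its average over $j$. That average is bounded independently of $R$. Lemma \ref{lem:conc} then gives $\max_{j,k}F_j(\bar\theta_k)\le C$ w.h.p., with $C$ independent of $R$.

Fix such weights, a class and a unit vector $v$, and put $F=v^\top\delta_1$. Both $z_1$ and $u_1$ are $\sigma$-Lipschitz in $\xi$, with $\sigma=C(1+\|W_1\|_\op)$. Hence
\[
|F(\xi)-F(\xi')|\le C\sigma\big(1+\|v\odot u_1(\xi')\|\big)\|\xi-\xi'\| .
\]
Since $F$ is odd, the set of $\xi'$ with $F(\xi')\le0$ and $\|v\odot u_1(\xi')\|^2\le4\max_jF_j$ has probability at least $1/4$. Moreover $F(\xi)$ is at most $C\sigma$ times the distance from $\xi$ to this set. By Gaussian isoperimetry and symmetry, $F$ is sub-Gaussian with constant $C\sigma$. So $\delta_1$ is $C\sigma$-regular.
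\end{proof}

\section{Proof of example: Multi-class least squares}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
\emph{The equation.}
Let $G=(x+X^\top X)^{-1}$ and $\delta=Xa-\sigma_i\varepsilon$. By the matrix determinant lemma, one step multiplies $\det(x+X^\top X)$ by
\[
\Big(1-\gamma\frac{\delta^\top XGa}d\Big)^2+\gamma^2\,\frac{a^\top Ga}d\;\frac{\delta^\top(I-XGX^\top)\delta}d .
\]
By Lemma \ref{lem:mom} and Theorems \ref{thm:main} and \ref{thm:nonexp}, the three quadratic forms are w.h.p.\ uniformly within $o(1)$ of
\[
\kappa_i\eta,\qquad \kappa_i(1-\eta)/x,\qquad \kappa_ix\eta+\sigma_i^2(\alpha-\eta).
\]
Substitution gives the argument of the logarithm in \eqref{eq:hj}. It is at least $1-\eta$, which is bounded away from zero on bounded time intervals. Sum the logarithms over the steps, and apply the law of large numbers to the classes. This proves \eqref{eq:hj}.

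\emph{Convergence.}
Given the inputs and classes, the rows of $X_k$ are i.i.d.\ $\mathcal N(0,\Sigma_k)$. Deleting the label noise of the first step replaces $\Sigma_k$ by some $\Sigma'\preceq\Sigma_k$, and produces a copy of $X_{k-1}$. For a standard Gaussian matrix $Z$, the matrix $X_kX_k^\top$ has the law of $Z\Sigma_kZ^\top\succeq Z\Sigma'Z^\top$. Therefore $\eta(t,x)=\int\lambda/(x+\lambda)\,\dif\nu_t$ increases in $t$, to a limit $\eta_\infty(x)$. It follows that $\nu_t$ converges on $[0,\infty]$, with mass $\bar\eta=\lim_{x\to\infty}\eta_\infty(x)$ at infinity.

\emph{The escaping mass.}
For $x<x'$, the difference $U(t,x)-U(t,x')=\int_x^{x'}\eta(t,s)\,\dif s/s$ is bounded and nondecreasing in $t$. Boundedness shows that $H(\eta_\infty(x),x)$ does not depend on $x$. Letting $x\to\infty$ gives
\begin{equation}\label{eq:stat}
H(\eta_\infty(x),x)=\Lambda(\bar\eta).
\end{equation}
Monotonicity gives $H(\eta(t,x),x)\ge H(\eta(t,x'),x')\ge\Lambda(\eta(t,x'))$. As $x'$ ranges over $[x,\infty)$, the value $\eta(t,x')$ covers $(0,\eta(t,x)]$. Thus $\Lambda(\bar\eta)\ge\Lambda$ on $[0,\eta_\infty(x))$.

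If $\bar\eta=1\wedge\alpha$, this already says that $\bar\eta=\eta_*$. Otherwise $H(\bar\eta,x)>\Lambda(\bar\eta)$, so \eqref{eq:stat} forces $\eta_\infty(x)>\bar\eta$. Then $\bar\eta$ is a local maximizer of the strictly concave function $\Lambda$ on $[0,1\wedge\alpha]$. Again $\bar\eta=\eta_*$.

\emph{Part 1.}
If $\gamma<\gamma_c$, then $\Lambda'(0)=-\sum p_iA_i<0$ and $\eta_*=0$. By \eqref{eq:stat} and the implicit function theorem, $\eta_\infty$ is analytic in $1/x$ near zero. Stieltjes inversion shows that the support is bounded. Put $s=\sum p_iB_i/\sum p_iA_i$. Expanding \eqref{eq:stat} to second order gives the moments
\[
m_1=\alpha s,\qquad m_2=\alpha(1+\alpha)s^2+\frac{\alpha^2\sum p_i(B_i-sA_i)^2}{2\sum p_iA_i}.
\]
A Marchenko--Pastur law with this mean and ratio has $m_2=\alpha(1+\alpha)s^2$, which forces $B_i=sA_i$ for all $i$. Conversely, in that case \eqref{eq:stat} is solved by $x\eta=s(1-\eta)(\alpha-\eta)$, which is the Marchenko--Pastur equation.

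\emph{Part 2.}
Taylor expansion of \eqref{eq:stat} gives $\frac12|\Lambda''(\eta_*)|(\eta_\infty(x)-\eta_*)^2\sim J/x$. Also
\[
\eta_\infty(x)-\eta_*=x\int_0^\infty\frac{\nu_\infty((\lambda,\infty))}{(x+\lambda)^2}\,\dif\lambda .
\]
For a monotone tail, this integral expression is asymptotic to $(\pi c/2)x^{-1/2}$ if and only if the tail is asymptotic to $c\lambda^{-1/2}$. This is Karamata's Tauberian theorem for Stieltjes transforms together with the monotone density theorem \cite[Section 1.7]{BGT}. The stated tail follows.

Finally, suppose the $\kappa_i$ are not all equal. Then $\Lambda$ is strictly concave for every $\gamma$. At $\gamma_c$ we have $\Lambda'(0)=0$, so $\Lambda'((1\wedge\alpha)/2)<0$. This inequality persists slightly above $\gamma_c$, where $\Lambda'(0)>0$. So Part 2 applies on an interval $[\gamma_c,\gamma_c')$.
\end{proof}

\end{document}
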